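# COVERAGE OF CONFIDENCE BANDS IN GENERALIZED LINEAR MODELS: HIGHER ORDER CORRECTIONS AND THE LATTICE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a canonical generalized linear model with one predictor in a compact interval. Its $q\ge2$ covariate functions include a constant and form an extended complete Chebyshev system, as in polynomial regression. The responses may be continuous or integer valued. In the latter case the design must satisfy an equidistribution condition, which holds almost surely for random designs with a density bounded below on an interval. We prove an inverse Edgeworth expansion for the maximum of the studentized process, with no lattice term and with remainder $O(n^{-(q+1)/4})$. At a fixed level, it leads to nonrandomized one- and two-sided confidence bands whose coverage error has that order. For $q=2$ and integer responses we find the leading lattice term. It has order $n^{-3/4}$, and no smooth choice of the critical value removes it.

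*Key words and phrases.* Simultaneous confidence bands, inverse Edgeworth expansion, lattice distribution, Chebyshev system, logistic regression, Poisson regression.

## 1. Introduction

A simultaneous confidence region (SCR) in a generalized linear model (GLM) is usually formed by moving the fitted linear predictor up and down by a multiple of its standard error. Its coverage is governed by the maximum of a studentized process $W_n(x)$. Standard methods replace $W_n$ by its Gaussian limit, whose maximum is then handled by the tube formula [Sun and Loader (1994)] or exactly [Liu (2010), Kerns (2016)]. This paper studies the error of that replacement and how far it can be corrected.

Sun, Loader and McCormick (2000), SLM hereafter, introduced inverse Edgeworth expansions for this purpose. Their Proposition 3.1 expands one fixed linear combination of the maximum likelihood estimator, with remainder $o(n^{-1/2})$. They then use expansions of this kind for all $x$ at once and set the lattice term aside. This leads to the corrected bands of their Propositions 4.1 and 4.2, for which no rate of coverage error is given.

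Two difficulties stand in the way of a rate. First, the expansions of $W_n(x)$ at separate points do not determine the expansion of the maximum. Second, in a logistic or Poisson model with an intercept, the component $\sum Y_i$ of the sufficient statistic is lattice for every design.

With an intercept alone, the lattice causes coverage oscillations of order $n^{-1/2}$ [Brown, Cai and DasGupta (2002)]. Yarnold (1972) treats fully lattice vectors and convex sets. Babu and Singh (1989) and Jensen (1989) justify formal expansions for smooth statistics of partly discrete vectors, and Kong and Levin (1996) treat conditional distributions in logistic regression. A maximum, however, is not a smooth statistic. Chamandy, Worsley, Taylor and Gosselin (2008) correct the expected Euler characteristic of central limit fields, which is itself an approximation to the tail of the maximum. Das and Das (2020) obtain bootstrap accuracy $o_p(n^{-1/2})$ in logistic regression after adding independent noise. Choudhury and Das (2026) give first order approximations for GLMs of growing dimension. Naumov, Samsonov, Spokoiny and Ulyanov (2026) obtain errors of order $n^{-1}$ for balls and for corrected likelihood regions in logistic regression. We know of no result that gives a coverage error $o(n^{-1/2})$ for a nonrandomized band over an interval in these discrete models.

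We consider polynomial and, more generally, Chebyshev covariates with $q\ge 2$ parameters, and for integer responses we require a well spread design. In this setting we expand the maximum itself, with remainder $O(n^{-(q+1)/4})$, and construct bands of fixed level with that coverage error. Thus the bound on the lattice effect improves with every added parameter. For $q=2$ the order $n^{-3/4}$ is exact. A two-sided correction of order $n^{-1}$ is therefore dominated by the lattice term in straight line logistic or Poisson regression, whereas it lies above the remainder once $q\ge4$. Our hypotheses on covariates and design are stronger than those of SLM, and Example 3 shows that some design condition is necessary.

The main step bounds a Fourier integral over the set of estimates for which the band covers. We obtain the decay $|\lambda|^{-(q+1)/2}$, familiar for convex bodies of positive curvature [Herz (1962)], although this set has flat faces and edges. The proof fixes a point $x$ where the band touches the true curve and divides the gap by $(y-x)^2$. Azaïs and Wschebor (2001) used this device to differentiate the distribution of a Gaussian maximum. Here we use the fact that the score for the intercept acts as a positive functional, and that positivity survives the division.

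The model is described in Section 2. Section 3 states the expansions and Section 4 the corrected SCRs. Examples are in Section 5 and concluding remarks in Section 6. Proofs are collected in the Appendix.

## 2. Model and simultaneous confidence regions

*Model.* The responses $Y_1,\dots,Y_n$ are independent, with densities $\exp\{y\theta_i-b(\theta_i)\}$ relative to a fixed measure. Here
$$\theta_i=\eta(x_i),\qquad \eta(x)=z(x)^T\beta,\qquad z=(z_1,\dots,z_q)^T,$$
and $q\ge2$ is fixed. The design points $x_i\in[0,1]$ are nonrandom and may depend on $n$. Let $\iota=(1,0,\dots,0)^T$, and let $[\![t]\!]$ be the distance from $t$ to the nearest integer. We assume the following.

**(C1)** The $z_j$ are infinitely differentiable on $[0,1]$, and $z_1\equiv1$. For each $j\le q$, a nontrivial linear combination of $z_1,\dots,z_j$ has at most $j-1$ zeros in $[0,1]$, counted with multiplicity.

**(C2)** For large $n$, the smallest eigenvalue of $n^{-1}\sum z(x_i)z(x_i)^T$ is bounded away from zero. The parameter lies in a compact set $\mathscr B$, on which $\eta(x)$ is interior to the natural parameter space for all $x$.

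**(C3)** One of the following holds.

- *Continuous case.* The responses have Lebesgue densities.
- *Integer case.* The responses are integer valued, and two consecutive integers have positive probability. Moreover, for some $\gamma>(q-1)/4$ and every $\delta>0$,
$$\frac1{\log n}\inf\Big\{\sum_{i=1}^n[\![\langle t,z(x_i)\rangle]\!]^2:\ \|t\|\le n^\gamma,\ \operatorname{dist}(t,\mathbb Z\iota)\ge\delta\Big\}\to\infty .\tag{1}$$

Condition (C1) says that $z$ is an extended complete Chebyshev system [Karlin and Studden (1966)]. Condition (1) says that the intercept is the only source of lattice behavior.

*Basic regions.* Put
$$A(\beta)=\frac1n\sum_i b''(\theta_i)z(x_i)z(x_i)^T=B^TB,\qquad \sigma^2(x;\beta)=z(x)^TA(\beta)^{-1}z(x),$$
where $B$ is upper triangular with positive diagonal. Let $\hat\beta$ be the maximum likelihood estimator, $\hat u=\sqrt n(\hat\beta-\beta)$ and $Z\sim N(0,I_q)$. The studentized process and its Gaussian approximation are
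$$W_n(x)=\frac{z(x)^T\hat u}{\sigma(x;\hat\beta)},\qquad W(x)=\langle s(x),Z\rangle,\qquad s(x)=\frac{(B^T)^{-1}z(x)}{\sigma(x;\beta)}.$$
In the *one-sided case* let $M_n=\max W_n$ and $M=\max W$, with maxima over $[0,1]$. In the *two-sided case* let $M_n=\max|W_n|$ and $M=\max|W|$. Write $F(c)=\mathrm{pr}(M\le c)$. The two-sided SCR
$$\hat\eta(x)\pm c\,n^{-1/2}\sigma(x;\hat\beta),\qquad 0\le x\le1,\tag{2}$$
covers $\eta$ exactly when $M_n\le c$. The same is true of the lower band in the one-sided case. Applying $b'$ gives an SCR for the mean response.

*Conventions.* Constants $C$ do not depend on $n$ or $\beta$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. A function is *of class* $C^{k,1}$ if its derivatives through order $k$ are bounded and Lipschitz, uniformly in $n$. Functions of $\beta$ are considered on a small fixed neighborhood of $\mathscr B$. The probability that $\hat\beta$ fails to exist or leaves this neighborhood is negligible, and on that event any definition may be used.

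## 3. Inverse Edgeworth expansions of maxima

The idea is to write the coverage as if the score had an Edgeworth density, and to expand the resulting integral in a free variable $\varepsilon$ that stands for $\varepsilon_n=n^{-1/2}$.

Let $\tilde z_i=(B^T)^{-1}z(x_i)$. The normalized score is $\xi=n^{-1/2}\sum\tilde z_i\{Y_i-b'(\theta_i)\}$. Its first coordinate is
$$\xi_1=\frac{\sum Y_i-m}{\sqrt v},\qquad m=\sum b'(\theta_i),\qquad v=\sum b''(\theta_i).$$
When $\varepsilon=\varepsilon_n$, the likelihood equation reads $\xi=\Xi(\hat u)$, where
$$\Xi(u)=(B^T)^{-1}\int_0^1A(\beta+t\varepsilon u)\,u\,dt .$$
Fix a large integer $J$ and let $\phi$ be the density of $Z$. The Edgeworth density $p_\varepsilon=\phi\,(1+\sum_{j=1}^J\varepsilon^jP_j)$ is defined by its Fourier transform. This is $e^{-\|t\|^2/2}$ times the Taylor polynomial of degree $J$ in $\varepsilon$ of
$$\exp\Big\{\sum_{k\ge3}\frac{\varepsilon^{k-2}}{k!\,n}\sum_ib^{(k)}(\theta_i)\,(\mathrm i\langle t,\tilde z_i\rangle)^k\Big\}.$$
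Let $\chi$ be a smooth even function with values in $[0,1]$, equal to 1 on the unit ball and 0 outside the ball of radius 2. For a polynomial $a$, define
$$g(u)=\chi\Big(\frac u{\log n}\Big)\,p_\varepsilon(\Xi(u))\det\Xi'(u),\qquad H(\varepsilon,\beta,a)=\int_{\{M_\varepsilon(u)\le a(u)\}}g(u)\,du .\tag{3}$$
Here $M_\varepsilon(u)$ is the maximum of $z(x)^Tu/\sigma(x;\beta+\varepsilon u)$, or of its modulus in the two-sided case. The Appendix shows that $H$ is of class $C^{r,1}$, where
$$r=\lfloor q/2\rfloor,$$
and that it approximates the true coverage within $O(n^{-(q+1)/4})$.

To state the first coefficient, let $\Lambda$ be the symmetric trilinear form with
$$\Lambda(t,t,t)=\frac1n\sum_i b^{(3)}(\theta_i)\langle\tilde z_i,t\rangle^3,$$
and let $\Lambda_0(t)=n^{-1}\sum b^{(3)}(\theta_i)\|\tilde z_i\|^2\langle\tilde z_i,t\rangle$. With $s=s(x)$, put
$$U(x,\zeta)=\tfrac12\langle s,\zeta\rangle\Lambda(s,s,\zeta)-\tfrac13\Lambda(s,\zeta,\zeta)-\tfrac16\Lambda_0(s).$$

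**PROPOSITION 3.1 (Inverse Edgeworth expansion of the maximum).** *Assume* (C1)–(C3). *There are functions $Q_j(c)=Q_{j,n}(\beta,c)$ of class $C^{r-j,1}$ such that*
$$\mathrm{pr}\Big\{M_n\le c+\sum_{j=1}^rn^{-j/2}Q_j(c)\Big\}=F(c)+O(n^{-(q+1)/4}),\tag{4}$$
*uniformly for $\beta\in\mathscr B$ and $c$ in a compact subset of $(0,\infty)$. In the two-sided case $Q_j=0$ for odd $j$. In the one-sided case, up to a negligible term,*
$$Q_1(c)=E\{U(x^*,Z)\mid M=c\},\tag{5}$$
*where $x^*$ maximizes $W$.*

The conditional law in (5) has density proportional to $\phi$ with respect to surface measure on the boundary of the convex set $\mathscr K=\{\zeta:\max_x\langle s(x),\zeta\rangle\le c\}$.

*The lattice term.* For $q=2$ the remainder can be identified. Define the continuous periodic function
$$T(t)=\sum_{k\ge1}k^{-3/2}\cos(2\pi kt-3\pi/4),$$
and put
$$L_n(c,t)=\frac{\sqrt c\,e^{-c^2/2}}{2\pi^2\,v^{3/4}}\times\begin{cases}T(c\sqrt v+t),&\text{one-sided case},\\ T(c\sqrt v+t)+T(c\sqrt v-t),&\text{two-sided case}.\end{cases}$$

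**PROPOSITION 3.2.** *Let $q=2$ and assume* (C1)–(C3) *in the integer case. Then, with the same uniformity as in* (4),
$$\mathrm{pr}(M_n\le c)=F(c)-n^{-1/2}F'(c)Q_1(c)+L_n(c,m)+o(n^{-3/4}).\tag{6}$$

Since $v$ has order $n$, the lattice term has order $n^{-3/4}$.

## 4. Approximations and corrections

*Corrections.* The critical value in (4) depends on $\beta$, and estimating $\beta$ changes the coverage. We remove this effect recursively, in the manner of Hall (1983).

Fix $0<\alpha<1/2$ and let $c_0(\beta)$ solve $H(0,\beta,c_0)=1-\alpha$. Up to a negligible term, $c_0$ is the Gaussian critical value $F^{-1}(1-\alpha)$. Given $c_0,\dots,c_{j-1}$, set
$$a_\varepsilon^{(j)}(u)=\sum_{i<j}\ \sum_{|\nu|\le r-i}\varepsilon^{i+|\nu|}\,\partial^\nu c_i(\beta)\,\frac{u^\nu}{\nu!}.$$
For $1\le j\le r$ define
$$c_j(\beta)=-\frac1{j!\,H_c(0,\beta,c_0)}\,\frac{d^j}{d\varepsilon^j}H(\varepsilon,\beta,a^{(j)}_\varepsilon)\Big|_{\varepsilon=0},\tag{7}$$
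where $H_c$ is the derivative in the constant term of $a$. The corrected SCR is (2), or its lower half, with $c$ replaced by
$$\hat c=\sum_{j=0}^rn^{-j/2}c_j(\hat\beta).$$

**PROPOSITION 4.1.** *Assume* (C1)–(C3) *and fix $0<\alpha<1/2$. Then $c_j$ is well defined and of class $C^{r-j,1}$. In both the one- and the two-sided case,*
$$\sup_{\beta\in\mathscr B}\big|\mathrm{pr}(M_n\le\hat c)-(1-\alpha)\big|=O(n^{-(q+1)/4}).$$
*In the two-sided case $c_j=0$ for odd $j$. In the one-sided case, up to a negligible term,*
$$c_1=E\{U(x^*,Z)-\langle\nabla c_0,B^{-1}Z\rangle\mid M=c_0\}.\tag{8}$$

For $q=2$ and $q=3$, formula (8) is the whole one-sided correction, and the two-sided band needs none. For $q=4$ and $q=5$, the two-sided value $c_0+c_2/n$ gives errors $O(n^{-5/4})$ and $O(n^{-3/2})$.

*A limit to correction.* For $q=2$, another smooth critical value cannot improve the rate.

**PROPOSITION 4.2.** *Let $q=2$ and assume* (C1)–(C3) *in the integer case. Let $\tilde c=\tilde c_0+n^{-1/2}\tilde c_1$, where $\tilde c_0$ is of class $C^{1,1}$ with values in a compact subset of $(0,\infty)$, and $\tilde c_1$ is of class $C^{0,1}$. Both may depend on $n$. Then, for every open ball $\mathscr U\subset\mathscr B$ and every $\alpha$, in both the one- and the two-sided case,*
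$$\liminf_{n\to\infty}\ n^{3/4}\sup_{\beta\in\mathscr U}\big|\mathrm{pr}\{M_n\le\tilde c(\hat\beta)\}-(1-\alpha)\big|>0 .$$

## 5. Examples

**EXAMPLE 1 (Covariates and responses).** By Rolle's theorem, (C1) holds for $(1,x,\dots,x^{q-1})$. It also holds for $(1,e^{a_2x},\dots,e^{a_qx})$ and $(1,(1+x)^{a_2},\dots,(1+x)^{a_q})$ with distinct nonzero real $a_j$. The integer case includes Bernoulli, binomial and Poisson responses. The continuous case includes gamma responses with known shape.

**EXAMPLE 2 (Designs).** The following result covers, among others, the uniform random design of the simulations in SLM. Coverage is conditional on the design.

**PROPOSITION 5.1.** *Assume* (C1). *If the $x_i$ are independent draws from a density bounded below on a subinterval of $[0,1]$, then almost surely the eigenvalue condition in* (C2) *holds and* (1) *holds for every $\gamma$. If $x_i=i/n$, the eigenvalue condition holds and* (1) *holds for every $\gamma<1$, which suffices for $q\le4$.*

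**EXAMPLE 3 (Two doses).** Take straight line logistic regression with half the observations at 0 and half at 1. Then $W_n(0)$ and $W_n(1)$ are independent, and $W_n(x)$ runs through $W_n(0)\cos\omega+W_n(1)\sin\omega$ for $0\le\omega\le\pi/2$. Hence $M_n=W_n(0)$ whenever $-W_n(0)\le W_n(1)\le0$. Since $W_n(0)$ is a function of a binomial count, $M_n$ has atoms of order $n^{-1/2}$ in every subinterval of $(0,\infty)$. So (4) fails, and (1) cannot simply be omitted.

**EXAMPLE 4 (Marginal and joint corrections).** Expansion (23) of SLM, used for all $x$ at once, amounts to replacing $U$ in (5) by
$$U^\circ(x)=E\{U(x,Z)\mid W(x)=c\}=\tfrac16(c^2+2)\Lambda(s,s,s)-\tfrac12\Lambda_0(s).$$
This changes the coefficient. Let $q=2$, $s=(\cos\omega,\sin\omega)$ and $\dot s=ds/d\omega$. The boundary of $\mathscr K$ consists of an arc of radius $c$ and two tangent half-lines. At $\zeta=cs+w\dot s$,
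$$U-U^\circ=\tfrac13(1-w^2)\Lambda(s,\dot s,\dot s)-\tfrac16cw\,\Lambda(s,s,\dot s).$$
Integrating over the three pieces, and using $d\Lambda(s,s,\dot s)/d\omega=2\Lambda(s,\dot s,\dot s)-\Lambda(s,s,s)$, gives
$$\int_{\partial\mathscr K}(U-U^\circ)\,\phi\,dS=\frac{c\,e^{-c^2/2}}{12\pi}\int\Lambda(s,s,s)\,d\omega .$$
For Poisson responses with $z=(1,x)^T$, $\beta=0$ and $x_i=i/n$, the last integrand is $\cos^3\omega+3\cos\omega\sin^2\omega>0$. The marginal expansion therefore misses part of the $n^{-1/2}$ term.

## 6. Discussion and concluding remarks

SLM observed in simulations that coverage varied less under overfitted polynomials than under a fitted constant. The lattice orders found here agree with that observation. They are $n^{-1/2}$ for a constant, $n^{-3/4}$ for a line, and at most $n^{-1}$ for a quadratic. For the random designs of Proposition 5.1, a polynomial fit of high enough degree gives a nonrandomized band with coverage error $O(n^{-K})$ for any prescribed $K$. The price is a wider band.

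The corrections start from the exact Gaussian distribution $F$. Using the tube formula instead adds the error of that formula, which in general does not decrease with $n$.

Throughout, $q$ and $\alpha$ are fixed, the predictor is one-dimensional and the link is canonical. The exponent $(q+1)/4$ is proved to be best possible only for $q=2$, and only among the bands of Proposition 4.2. For $q\ge3$ the lattice term may be smaller than our bound. In particular, we do not decide whether an $n^{-1}$ correction improves the order of the error when $q=3$.

## APPENDIX: PROOFS

Call a polynomial $a$ *admissible* if its degree is at most $2r+2$, its constant term $c$ lies in a fixed compact subinterval of $(0,\infty)$, and its other coefficients are at most $n^{-1/3}$ in modulus. We always take $|\varepsilon|\le n^{-1/3}$. On $\|u\|\le4\log n$ we have $\Xi'=B+o(1)$, so $\Xi$ is bi-Lipschitz there. Put
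$$I_a(\lambda)=\int_{\{M_\varepsilon\le a\}}e^{\mathrm i\lambda\Xi_1(u)}g(u)\,du,\qquad\text{so that } I_a(0)=H(\varepsilon,\beta,a).$$

**LEMMA A.1.** *Let $\varepsilon=\varepsilon_n$. There are $\delta_n=o(n^{-(q+1)/4})$ and numbers $d_k$, with $d_0=1$ and $|d_k|\le1$, such that for admissible $a$,*
$$S(a-\delta_n)-\delta_n\le\mathrm{pr}\{M_n\le a(\hat u)\}\le S(a+\delta_n)+\delta_n,$$
*where*
$$S(a)=\sum_{k\in\mathbb Z}d_k\,e^{2\pi\mathrm ikm}\,I_a(2\pi k\sqrt v).$$
*In the continuous case $d_k=0$ for $k\ne0$. In the integer case $d_k\to1$ for each $k$.*

**PROOF.** Consider the integer case, and choose $(q+1)/4<\gamma_1<\gamma_2<\gamma+1/2$. Let $D(t)=\sum d_ke^{2\pi\mathrm ikt}$ be the periodization of a smooth probability density on $[-n^{-J},n^{-J}]$. Then $|d_k-1|\le2\pi|k|n^{-J}$.

Let $G$ be the density of the image of $g(u)\,du$ under $\Xi$. It is nonnegative for large $n$. Every derivative of $G-p_\varepsilon$ has negligible $L^1$ norm, so $|\hat G(t)-\hat p_\varepsilon(t)|$ is at most a negligible multiple of $(1+\|t\|)^{-2}$. We compare the law of $\xi$ with the measure $\mu$ of density $G(\zeta)D(m+\sqrt v\,\zeta_1)$. Its Fourier transform is
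$$\hat\mu(t)=\sum_kd_k\,e^{2\pi\mathrm ikm}\,\hat G(t+2\pi k\sqrt v\,\iota).$$

The characteristic function $f_n$ of $\xi$ satisfies $f_n(t)=e^{2\pi\mathrm ikm}f_n(t+2\pi k\sqrt v\,\iota)$. For $\|t\|\le\log n$, Taylor's formula gives $f_n(t)=\hat p_\varepsilon(t)+O(n^{-J/2})$. Two consecutive integers have probability at least $1/C$, and therefore
$$|f_n(t)|\le\exp\Big\{-C^{-1}\sum_i[\![\langle\tilde t,z(x_i)\rangle]\!]^2\Big\},\qquad \tilde t=\frac{B^{-1}t}{2\pi\sqrt n}.$$
The point $t=2\pi k\sqrt v\,\iota$ corresponds to $\tilde t=k\iota$.

Suppose that $\|t\|\le n^{\gamma_2}$ and that $t$ is at distance at least $\log n$ from all these points. If $\tilde t$ is within a small fixed $\delta$ of some $k\iota$, the last sum equals $\sum\langle\tilde t-k\iota,z(x_i)\rangle^2$, which is at least $(\log n)^2/C$ by (C2). Otherwise (1) applies. In both cases $f_n(t)$ is negligible, and so is $\hat\mu(t)$. For $J\ge2\gamma$ we conclude that
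$$\sup_{\|t\|\le n^{\gamma_2}}|f_n(t)-\hat\mu(t)|=O(n^{-J/2}).$$

Convolve both measures with $n^{q\gamma_2}K(n^{\gamma_2}\,\cdot)$, where $K$ is a Schwartz probability density whose Fourier transform is supported in the unit ball. The resulting densities differ by $O(n^{q\gamma_2-J/2})$. The kernel has negligible mass outside the ball of radius $n^{-\gamma_1}/2$. By Chernoff's bound, $\mathrm{pr}(\|\xi\|>C^{-1}\log n)$ is negligible for every $C$. Hence, for $J$ large and every Borel set $E$,
$$\mathrm{pr}(\xi\in E)\le\mu\{\zeta:\operatorname{dist}(\zeta,E)\le n^{-\gamma_1}\}+O(n^{-\gamma_1}),\qquad \mu(\mathbb R^q)=1+O(n^{-\gamma_1}).$$

Outside an event of negligible probability, $\xi=\Xi(u)$ for some $\|u\|\le\log n$. Then $u=\hat u$, by strict concavity of the log-likelihood. The function $M_\varepsilon-a$ has a bounded Lipschitz constant on $\|u\|\le2\log n$. Apply the last display to the images under $\Xi$ of the parts of $\{\|u\|\le\log n\}$ where $M_\varepsilon\le a$ and where $M_\varepsilon>a$. Expanding $D$ in its Fourier series gives the lemma, with $\delta_n=Cn^{-\gamma_1}$.

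In the continuous case the response densities form a compact subset of $L^1$. The Riemann–Lebesgue lemma and the moment bounds give $|Ee^{\mathrm itY_i}|\le\exp\{-\min(t^2,1)/C\}$. By (C2), $|f_n(t)|\le\exp\{-\min(\|t\|^2,n)/C\}$. The same proof now works with $D\equiv1$ and any $\gamma>(q-1)/4$. □

*Contact integrals.* We next define a class of integrals suited to induction on the dimension. Let $\vartheta$ list $\varepsilon$, $\beta$ and the coefficients of $a$, with $(\beta,c)$ restricted to a ball of small fixed radius. A smooth function of $(y,u,\vartheta)$, where $y\in[0,1]$ and $u\in\mathbb R^d$, is called:

- *moderate* if each derivative is $O((1+\|u\|)^C)$;
- *rapid* if it vanishes for $\|u\|\ge C\log n$ and each derivative is $O((1+\|u\|)^{-K})$ for every $K$;
- *small* if it is moderate, vanishes for $\|u\|\ge C\log n$, and each derivative in $(y,u)$ alone is $O(n^{-1/3}(\log n)^C)$.

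Derivatives of order zero are included, and constants may depend on the derivative. Multiplication by a moderate function preserves the last two classes.

A *contact integral of dimension $d$* has the form
$$I(\lambda)=\int_\Omega e^{\mathrm i\lambda\psi(u)}h(u)\,du,\qquad \Omega=\{u:\ f(\cdot,u)\ge0\text{ on }S_+,\ f(\cdot,u)\le0\text{ on }S_-\},$$
with the following ingredients.

(a) The sets $S_\pm\subset[0,1]$ are disjoint, possibly empty, finite unions of nondegenerate closed intervals. They come from a fixed finite list.

(b) $f(y,u)=\langle e(y),u\rangle+f_0(y)+\text{small}$, with $f_0$ moderate. The system $e=(e_1,\dots,e_d)$ does not depend on $\vartheta$. It belongs to a fixed family, compact in $C^\infty$, of systems with the zero counting property in (C1). We do not require $e_1$ to be constant.

(c) $\psi(u)=\langle\ell,u\rangle+\psi_0+\text{small}$, where $\ell$ and $\psi_0$ are moderate functions of $\vartheta$ alone. Moreover,
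$$\langle\ell,u\rangle\ge\|u\|/C\quad\text{whenever }\langle e(\cdot),u\rangle\ge0\text{ on }[0,1].$$

(d) The amplitude $h$ is rapid. On its support, $f(y,u)\ne0$ at each endpoint $y\in(0,1)$ of a component of $S_\pm$.

**LEMMA A.2.** *$I_a$ is a sum of a bounded number of contact integrals of dimension $q$.*

**PROOF.** Take $e=z$, $\psi=\Xi_1$ and
$$f(y,u)=z(y)^Tu-j(y)\,a(u)\,\sigma(y;\beta+\varepsilon u),$$
with $j$ chosen below. Multiply the differences $\Xi_1-(Bu)_1$ and $a(u)\sigma(y;\beta+\varepsilon u)-c\sigma(y;\beta)$ by $\chi(u/(2\log n))$. This makes them small and changes nothing on the support of $g$.

The linear part of $\psi$ is
$$\langle\ell,u\rangle=A_{11}^{-1/2}\,n^{-1}\sum_ib''(\theta_i)\,z(x_i)^Tu .$$
If $z^Tu\ge0$ on $[0,1]$ and $u\neq0$, then $z(x_i)^Tu\ge(z(x_i)^Tu)^2/(C\|u\|)$. So (C2) gives (c). In the one-sided case take $j\equiv1$, $S_-=[0,1]$ and $S_+=\emptyset$.

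In the two-sided case the integration is confined to $\|u\|\le C$. Use a partition of unity on this set, subordinate to balls of small fixed radius. Put
$$\varrho(y)=\frac{z(y)^Tu}{a(u)\,\sigma(y;\beta+\varepsilon u)}.$$
On one such ball, $\varrho$ stays within $1/8$ of a function $\varrho_0$ that does not depend on $(u,\vartheta)$ and has bounded derivative. Divide $[0,1]$ into a fixed number of equal closed cells, on each of which $\varrho_0$ varies by at most $1/8$. Let $S_-$ be the union of the cells meeting $\{\varrho_0\ge3/4\}$, and $S_+$ the union of those meeting $\{\varrho_0\le-3/4\}$.

Then $\varrho\ge1/2$ on $S_-$ and $\varrho\le-1/2$ on $S_+$. Elsewhere, and at the endpoints named in (d), we have $|\varrho|\le7/8$. Choose a smooth $j$ equal to $1$ on $S_-$ and $-1$ on $S_+$. On this ball, $\max|\varrho|\le1$ is equivalent to $u\in\Omega$, and (d) holds. □

**LEMMA A.3.** *For a contact integral of dimension $d\ge1$:*

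(i) *$|I(\lambda)|\le C|\lambda|^{-(d+1)/2}$ for $|\lambda|\ge1$;*

(ii) *$I(0)$ is of class $C^{\lfloor d/2\rfloor,1}$ in $\vartheta$.*

*The bounds depend only on the families and constants in* (a)–(d).

**PROOF.** *Step 1: the boundary.* By (b), $e_1$ has no zero, and no nontrivial combination of $e_1,e_2$ has a double zero. After changing signs of coordinates, we may assume $e_1\ge1/C$ and, if $d\ge2$, $(e_2/e_1)'\ge1/C$.

Write $u=(t,w)$, with $t=u_1$. Then $f_t\ge1/C$, and $\psi_t\ge1/C$ by (c). The equation $f=0$ defines
$$t=\tau(y,w)=-\frac{\sum_{j\ge2}e_j(y)u_j+f_0(y)}{e_1(y)}+\text{small}.$$
Consequently,
$$\Omega=\{t_*(w)\le t\le t^*(w)\},\qquad t^*=\min_{y\in S_-}\tau,\qquad t_*=\max_{y\in S_+}\tau .$$
An empty $S_\pm$ gives an infinite limit, and the corresponding terms below are omitted.

For $d\ge2$ we have
$$\partial^2\tau/\partial y\,\partial u_2\le-1/C.\tag{A.1}$$
Fix the other coordinates of $w$. For $y<y'$, the difference $\tau(y',w)-\tau(y,w)$ strictly decreases in $u_2$. Hence every minimizer $y^*$ at a larger value of $u_2$ is at least as large as every minimizer at a smaller value. Likewise, the maximizers $y_*$ are nonincreasing. Both are therefore unique except at countably many values of $u_2$. Where they are unique, the derivatives of $t^*$ and $t_*$ in $(w,\vartheta)$ are those of $\tau$ at $y^*$ and $y_*$.

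By (A.1), the derivative of $t^*-t_*$ in $u_2$ has the sign of $y_*-y^*$, and its modulus is at least $\operatorname{dist}(S_+,S_-)/C$. Thus $t^*-t_*$ first increases and then decreases, with slopes bounded away from zero; either phase may be absent. In the variable $u_2$,
$$\{t_*<t^*\}\text{ is an interval},\qquad \operatorname{meas}\{|t^*-t_*|\le\delta\}\le C\delta .\tag{A.2}$$

*Step 2: two identities.* By a *boundary integral* we mean
$$\int_{\{t_*<t^*\}}e^{\mathrm i\lambda\psi(t^*,w)}\,k(y^*,t^*,w)\,dw,\tag{A.3}$$
or its analogue with $(y_*,t_*)$. Here $k$ is rapid and vanishes off the support of $h$. The two kinds are treated in the same way, so we discuss only (A.3).

Integrating by parts $d$ times in $t$ gives
$$I(\lambda)=\sum_{j=1}^d\lambda^{-j}\,(\text{boundary integrals})+O(|\lambda|^{-d}),\tag{A.4}$$
with amplitudes $k$ that depend on neither $y$ nor $\lambda$. This proves (i) for $d=1$.

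The limits $t^*$ and $t_*$ are Lipschitz in $\vartheta$, with constants of polynomial growth in $w$. Hence $I(0)$ is of class $C^{0,1}$ for every $d$. For $d\ge2$, Step 1 and dominated convergence give, at every $\vartheta$,
$$\partial_\vartheta I(0)=\int_\Omega\partial_\vartheta h\,du-\int_{\{t_*<t^*\}}\Big\{\frac{hf_\vartheta}{f_t}(y^*,t^*,w)-\frac{hf_\vartheta}{f_t}(y_*,t_*,w)\Big\}\,dw .\tag{A.5}$$

*Step 3: lowering the dimension.* Let $d\ge3$. We show that (A.3) is an integral over $x$ of contact integrals of dimension $d-2$, plus at most two contact integrals of dimension $d-1$. By (d), only $y^*=0$, $y^*=1$ and points $y^*\in(0,1)$ interior to $S_-$ contribute.

At an interior minimizer $x$ we have $f(x,u)=f_y(x,u)=0$. The Wronskian of $e_1,e_2$ is bounded away from zero. Given $x$ and $w'=(u_3,\dots,u_d)$, the contraction principle therefore yields a unique solution $u=V(x,w')$. By implicit differentiation,
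$$V(x,w')=N(x)w'+V_0(x)+\text{small},$$
uniformly in $x$, where $N(x)w'+V_0(x)$ is the solution with the small part of $f$ omitted. Differentiating the two equations in $x$ gives, for the second coordinate of $V$,
$$\partial_xV_2=-\frac{f_{yy}\,f_{u_1}}{f_{u_1}f_{yu_2}-f_{u_2}f_{yu_1}}.$$
The denominator is at least $1/C$. If $V\in\Omega$, then $f_{yy}\le0$ at $x$, so $|\partial_xV_2|$ equals the moderate function $\partial_xV_2$.

Apply the one-dimensional area formula to $x\mapsto u_2=V_2(x,w')$. The minimizer is unique for almost every $u_2$, and $\{t_*=t^*\}$ is null. So the interior part of (A.3) equals
$$\int_{S_-}dx\int_{\{w':\,V(x,w')\in\Omega\}}e^{\mathrm i\lambda\psi(V)}\,k(x,V)\,\partial_xV_2\;dw'.\tag{A.6}$$

We check (a)–(d) for the inner integral. Put
$$\tilde f(y,w')=\frac{f(y,V)}{(y-x)^2}=\int_0^1(1-\theta)\,f_{yy}(x+\theta(y-x),V)\,d\theta .$$
Then $V\in\Omega$ if and only if $\tilde f\ge0$ on $S_+$ and $\tilde f\le0$ on $S_-$. The integral formula shows that $\tilde f$ has the form in (b), with
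$$(y-x)^2\langle\tilde e(y),w'\rangle=\langle e(y),N(x)w'\rangle .$$
Explicitly, $(y-x)^2\tilde e_j$ is $e_{j+2}$ minus the combination of $e_1,e_2$ that matches its value and slope at $x$.

A nontrivial combination of $\tilde e_1,\dots,\tilde e_j$ with $j$ zeros would give a nontrivial combination of $e_1,\dots,e_{j+2}$ with $j+2$ zeros. So $\tilde e$ has the zero counting property. It depends continuously on $(e,x)$, and hence ranges over a compact family.

The new phase has linear part $\langle\ell,N(x)w'\rangle$. If $\langle\tilde e,w'\rangle\ge0$ on $[0,1]$, then $\langle e,N(x)w'\rangle\ge0$ there, and so
$$\langle\ell,N(x)w'\rangle\ge\|N(x)w'\|/C\ge\|w'\|/C .$$
This is (c). The new amplitude is rapid, and $f\ne0$ implies $\tilde f\ne0$, so (d) holds. All bounds are uniform in $x$.

For $y^*=0$, substitute $t=\tau(0,w)$ and divide $f$ by $y$. For $y^*=1$, substitute $t=\tau(1,w)$ and divide by $1-y$. Both divisors are nonnegative on $[0,1]$. The same checks give contact integrals of dimension $d-1$, and no change of variables is needed.

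*Step 4: the plane.* Let $d=2$. For (i), by (A.4), it suffices to bound (A.3) by $C|\lambda|^{-1/2}$ when $k$ does not depend on $y$. The function $\bar k(w)=k(t^*(w),w)$ decays rapidly and has bounded total variation. The phase $\Psi(w)=\psi(t^*(w),w)$ is Lipschitz. Almost everywhere $\Psi'(w)=R(y^*,w)$, where
$$R(y,w)=\frac{\partial}{\partial w}\psi(\tau(y,w),w)=\ell_2-\ell_1\frac{e_2(y)}{e_1(y)}+\text{small}.$$
Thus $R_y\le-1/C$ and $R_w$ is small. Apply (c) to the nonnegative functions $e_2-e_1e_2(0)/e_1(0)$ and $e_1e_2(1)/e_1(1)-e_2$. This gives $R(0,w)\ge1/C$ and $R(1,w)\le-1/C$.

By monotonicity of $y^*$ and (A.2), the domain splits into three intervals, on which $y^*=0$, $0<y^*<1$ and $y^*=1$. Integration by parts bounds the two outer contributions by $C/|\lambda|$.

Let $\Sigma$ be the part of the middle interval where $\bar k\ne0$ and $y^*$ is unique. By (d), $\tau_y(y^*,w)=0$ on $\Sigma$. Take $w<w'$ in $\Sigma$, with minimizers $y\le y'$. By (A.1),
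$$(w'-w)/C\le\tau_y(y,w)-\tau_y(y,w')=\tau_y(y',w')-\tau_y(y,w')\le C(1+|w'|)(y'-y).$$
Since $|w'|\le C\log n$ and $R_w$ is small, it follows that
$$\Psi'(w)-\Psi'(w')\ge\frac{w'-w}{C(1+|w'|)}.\tag{A.7}$$

We finish as in van der Corput's second derivative test. Extend $\Psi'|_\Sigma$ to a monotone function $\Psi_1$ on the middle interval. By (A.7) and the decay of $\bar k$, the set $\{|\Psi_1|\le\delta\}$ contributes $O(\delta)$. On each of the two remaining intervals, $\bar k/\Psi_1$ has supremum and variation $O(1/\delta)$, and
$$e^{\mathrm i\lambda\Psi}\,\bar k\,dw=\frac{\bar k}{\mathrm i\lambda\Psi_1}\,d(e^{\mathrm i\lambda\Psi}).$$
These intervals contribute $O(1/(|\lambda|\delta))$. Taking $\delta=|\lambda|^{-1/2}$ proves (i) for $d=2$. The same argument shows that
$$I(\lambda)=O(\lambda^{-2})\quad\text{if }|\Psi'|\ge1/C\text{ on }\Sigma\text{ for all boundary integrals in (A.4)}.\tag{A.8}$$

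For (ii) we must show that the boundary integrals in (A.5) are Lipschitz in $\vartheta$. For $w\in[j,j+1]$ put $\Delta=C(2+|j|)^C\|\vartheta'-\vartheta\|$, with $C$ large. By (A.1), for all $y$,
$$\tau_y(y,w+\Delta;\vartheta)<\tau_y(y,w;\vartheta')<\tau_y(y,w-\Delta;\vartheta).$$
The comparison of Step 1 gives
$$y^*(w-\Delta;\vartheta)\le y^*(w;\vartheta')\le y^*(w+\Delta;\vartheta).$$
Since $y^*$ is monotone with values in $[0,1]$,
$$\int_j^{j+1}|y^*(w;\vartheta')-y^*(w;\vartheta)|\,dw\le2\Delta .$$
On $[j,j+1]$ the limits $t^*$ and $t_*$ change by $O(\Delta)$. By (A.2), the domain changes by a set of measure $O(\Delta)$. The amplitude is rapid, so summing over $j$ gives the Lipschitz bound.

*Step 5: induction.* For $d\ge3$, (A.4) and Step 3 bound $|I(\lambda)|$ by $C|\lambda|^{-1}|\lambda|^{-(d-1)/2}$. This proves (i).

For (ii), we show by induction on $k$ that $I(0)$ is of class $C^{k,1}$ whenever $k\le\lfloor d/2\rfloor$. Step 2 covers $k=0$, and Step 4 covers $d=2$, $k=1$. For $d\ge3$, (A.5) and Step 3 express $\partial_\vartheta I(0)$ through contact integrals of dimensions $d$, $d-1$ and $d-2$. Each is of class $C^{k-1,1}$, uniformly in $x$. □

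Since $v\asymp n$ and $\sum_{k\ge1} k^{-(q+1)/2}<\infty$, the three lemmas show that $H$ is of class $C^{r,1}$ and that, uniformly over admissible $a$,
$$\mathrm{pr}\{M_n\le a(\hat u)\}=H(\varepsilon_n,\beta,a)+O(n^{-(q+1)/4}).\tag{A.9}$$

**PROOF OF PROPOSITION 3.1.** The difference $H(0,\beta,c)-F(c)$ is negligible. The ratio $M/\|Z\|$ depends only on the direction of $Z$, and it lies in $[1/2,1]$ on a spherical cap of fixed size about $s(0)$. Polar coordinates therefore give $H_c(0,\beta,c)\ge1/C$.

By the implicit function theorem, the equation $H(\varepsilon,\beta,c_\varepsilon)=H(0,\beta,c)$ has a solution $c_\varepsilon$ of class $C^{r,1}$ in $(\varepsilon,\beta,c)$. Let $Q_j$ be its Taylor coefficients in $\varepsilon$. Since $(r+1)/2\ge(q+1)/4$, (4) follows from (A.9).

The polynomial $P_j$ has the parity of $j$. In the two-sided case, the substitution $u\mapsto-u$ therefore gives
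$$H(-\varepsilon,\beta,a(-\,\cdot))=H(\varepsilon,\beta,a).\tag{A.10}$$
So $c_\varepsilon$ is even in $\varepsilon$, and the odd $Q_j$ vanish.

For (5), use the coordinates $\zeta=Bu$. Then
$$\Xi=\zeta+\tfrac\varepsilon2\Lambda(\zeta,\zeta,\cdot)+O(\varepsilon^2),\qquad \frac{z^Tu}{\sigma(x;\beta+\varepsilon u)}=\langle s,\zeta\rangle\{1+\tfrac\varepsilon2\Lambda(s,s,\zeta)\}+O(\varepsilon^2).\tag{A.11}$$
Also $\phi P_1=-\frac16\operatorname{div}[\phi\{\Lambda(\zeta,\zeta,\cdot)-\Lambda_0\}]$. Apart from the cutoff, whose effect is negligible, the $\varepsilon$-derivative of the density at $\varepsilon=0$ is thus
$$\operatorname{div}\big[\phi\{\tfrac13\Lambda(\zeta,\zeta,\cdot)+\tfrac16\Lambda_0\}\big].$$
At almost every point of $\partial\mathscr K$, the maximizer $x^*$ is unique and the outer unit normal is $s(x^*)$. For a fixed polynomial $a_1$ of degree at most $2r+2$, (A.5) and the divergence theorem give, up to negligible terms,
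$$\frac d{d\varepsilon}H(\varepsilon,\beta,c+\varepsilon a_1)\Big|_{\varepsilon=0}=\int_{\partial\mathscr K}\{a_1(B^{-1}\zeta)-U(x^*,\zeta)\}\,\phi\,dS .\tag{A.12}$$
The left side vanishes for the constant $a_1=Q_1(c)$. This proves (5). □

**PROOF OF PROPOSITION 4.1.** We have $\mathrm{pr}(\|Z\|\le c)\le F(c)\le\Phi(c)$, where $\Phi$ is the standard normal distribution function. Since $\alpha<1/2$, $c_0$ stays in a compact subset of $(0,\infty)$. By the implicit function theorem it is of class $C^{r,1}$.

Suppose that $c_i$ is of class $C^{r-i,1}$ for $i<j$. The derivative in (7) is a polynomial in two kinds of quantities: derivatives of $H$ of order at most $j$, and the $\partial^\nu c_i$ with $i+|\nu|\le j$. All are of class $C^{r-j,1}$, and hence so is $c_j$.

Put $a_\varepsilon=a_\varepsilon^{(r+1)}$. By (7), the Taylor coefficients of orders $1,\dots,r$ of $\varepsilon\mapsto H(\varepsilon,\beta,a_\varepsilon)$ vanish. Therefore
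$$H(\varepsilon_n,\beta,a_{\varepsilon_n})=1-\alpha+O(\varepsilon_n^{r+1}).$$
Outside an event of negligible probability, Taylor's formula for each $c_i$ gives
$$|\hat c-a_{\varepsilon_n}(\hat u)|\le C\varepsilon_n^{r+1}(1+\|\hat u\|^2)^{r+1}.$$
Thus $\hat c$ lies between two admissible polynomials in $\hat u$, whose coefficients are within $O(\varepsilon_n^{r+1})$ of those of $a_{\varepsilon_n}$. The coverage bound follows from (A.9) and the Lipschitz property of $H$.

In the two-sided case, suppose that $c_i=0$ for all odd $i<j$. Then $a^{(j)}_{-\varepsilon}(-u)=a^{(j)}_\varepsilon(u)$. By (A.10), the function differentiated in (7) is even, so $c_j=0$ when $j$ is odd. Finally, (8) follows from (A.12) with $a_1(u)=c_1+\langle\nabla c_0,u\rangle$. □

**PROOF OF PROPOSITIONS 3.2 AND 4.2.** Let $\varepsilon=\varepsilon_n$. Let $a(u)$ be $c+\varepsilon\langle\kappa,u\rangle$, with $\kappa$ bounded, plus a quadratic polynomial whose coefficients are $O(\varepsilon^2)$. We prove that, uniformly,
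$$\mathrm{pr}\{M_n\le a(\hat u)\}=H(\varepsilon_n,\beta,a)+L_n(c,m+c\kappa_1)+o(n^{-3/4}).\tag{A.13}$$

By (C1), $z_2'$ does not vanish. Let $\bar x$ solve $z_2(\bar x)=v^{-1}\sum b''(\theta_i)z_2(x_i)$. By (C2), $\bar x$ stays away from 0 and 1. Since $z(\bar x)$ is proportional to $A\iota$, we have $s(\bar x)=\iota$, and $\bar x$ is the zero of the main term of $R$ in Step 4.

At an interior contact $y$, the equations $f=f_y=0$ give $Bu=\pm c\,s(y)+o(1)$. Split $g$ smoothly into pieces supported near $Bu=\pm c\iota$ and a remainder that vanishes near these points. In the one-sided case only $+c\iota$ is needed. For the remainder, interior contacts stay away from $\bar x$. By (A.8), it contributes $O(\lambda^{-2})$ to $I_a(\lambda)$.

For the other pieces use $\xi=\Xi(u)$ as the variable. By (A.11), the studentized process is
$$\langle s,\xi\rangle+\tfrac\varepsilon2\{\langle s,\xi\rangle\Lambda(s,s,\xi)-\Lambda(s,\xi,\xi)\}+O(\varepsilon^2),$$
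which is (21) of SLM. Near $\xi=c\iota$, the leading term has a unique nondegenerate interior maximum, at $s=\xi/\|\xi\|$. The braces vanish there. So $M_\varepsilon$ is smooth near $c\iota$ and equals $\|\xi\|+O(\varepsilon^2)$.

Locally the region is thus $\xi_1\le\Gamma(\xi_2)$, where $\Gamma(\xi_2)=(c^2-\xi_2^2)^{1/2}+O(\varepsilon)$ together with all derivatives. Since $\varepsilon B^{-1}\iota=\iota/\sqrt v$,
$$\max\Gamma=c+c\kappa_1/\sqrt v+O(\varepsilon^2).$$
Integrate by parts in $\xi_1$ and apply one-dimensional stationary phase in $\xi_2$. For $\lambda\ge1$, this piece contributes
$$\frac{e^{-c^2/2}}{2\pi}\,\sqrt{2\pi c}\;\lambda^{-3/2}\,e^{\mathrm i(\lambda\max\Gamma-3\pi/4)}\{1+O(\varepsilon)\}+O(\lambda^{-2}).$$
The piece near $-c\iota$ gives the complex conjugate of this expression, with $\kappa_1$ replaced by $-\kappa_1$. Negative $\lambda$ follow by conjugation.

Insert these expressions into Lemma A.1. The shifts $\pm\delta_n$ change $H$ by $o(n^{-3/4})$ and change $\sqrt v\max\Gamma$ by $o(1)$. The $k$th term is $O(v^{-3/4}|k|^{-3/2})$ and $d_k\to1$, so dominated convergence gives (A.13). Taking $a\equiv c$ and expanding $H$ to first order proves (6).

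For Proposition 4.2, note that $\tilde c(\hat\beta)$ lies between the two polynomials
$$c+\varepsilon\langle\kappa,\hat u\rangle\pm C\varepsilon^2(1+\|\hat u\|^2),\qquad c=\tilde c(\beta),\quad\kappa=\nabla\tilde c_0(\beta).$$
So (A.13) gives the coverage. Move the intercept over an interval of length $C/n$, starting from the center of $\mathscr U$. Since $\partial m/\partial\beta_1=v\asymp n$, the quantity $t=m+c\kappa_1$ runs through a full period if $C$ is large. Meanwhile $H$ changes by $O(1/n)$, the prefactor of $L_n$ changes by a factor $1+o(1)$, and $\omega=c\sqrt v$ changes by $O(n^{-1/2})$.

In the one-sided case it remains only to note that $T$ is not constant. In the two-sided case,
$$T(\omega+t)+T(\omega-t)=2\sum_{k\ge1}k^{-3/2}\cos(2\pi k\omega-3\pi/4)\cos(2\pi kt).$$
The first coefficient vanishes only for $\omega\equiv1/8\pmod{1/2}$, and there the second does not. The oscillation in $t$ is therefore bounded below uniformly in $\omega$. In both cases the coverage varies by at least $n^{-3/4}/C$ within $\mathscr U$. □

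**PROOF OF PROPOSITION 5.1.** Let $\mathscr I$ be the given subinterval, or $[0,1]$ for the equally spaced design. The $z_j$ are linearly independent on $\mathscr I$. The eigenvalue condition follows from the strong law or from convergence of Riemann sums.

Put $\Theta(t)=\int_{\mathscr I}[\![\langle t,z(x)\rangle]\!]^2dx$. This function is continuous and periodic in $t_1$, and by (C1) it vanishes only on $\mathbb Z\iota$. Let $t'=(t_2,\dots,t_q)$. By equivalence of norms and the bound on $z''$, the derivative of $\langle t,z\rangle$ has modulus between $\|t'\|/C$ and $C\|t'\|$ on a subinterval of $\mathscr I$ of length $1/C$. A change of variable then gives $\Theta(t)\ge1/C$ for large $\|t'\|$. Hence $\Theta$ is bounded away from zero on $\{\operatorname{dist}(t,\mathbb Z\iota)\ge\delta\}$.

For $x_i=i/n$, the average $n^{-1}\sum[\![\langle t,z(x_i)\rangle]\!]^2$ differs from $\Theta(t)$ by $O(\|t\|/n)$. This proves (1) for $\gamma<1$.

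For a random design, the average has mean at least $\Theta(t)/C$ and a bounded Lipschitz constant in $t$. Apply Hoeffding's inequality on a grid of mesh $1/n$ in $\{\|t\|\le n^\gamma\}$. The grid has polynomially many points, so the Borel–Cantelli lemma shows that the average converges to its mean uniformly on this set, almost surely. Taking all integer $\gamma$ completes the proof. □
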